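# A short proof of the approximation theorem for data flows in a multi-cloud environment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When cloud providers bid for the stages of a data flow with continuous delay-cost functions, a user must choose one point per stage so as to save as much as possible against a non-increasing budget function. Tsamoura, Gounaris and Tsichlas approximate this choice for $N$ stages with cost $(1+\epsilon)c^\star+N\epsilon'$, where $c^\star$ is the cost of an optimal solution and $\epsilon'$ is a sampling step. Their proof relies on a slope bound and on an earlier approximation scheme for point bids. We keep their sampling and replace that scheme by one recurrence. This gives (i) a self-contained proof of the same guarantee, for $0<\epsilon\le1$, by a single induction; and (ii) a running time of $O(|\Delta|\log^2(2N)/\epsilon)$ once the $|\Delta|$ samples are given, with no dependence on slopes. We also give (iii) a short proof of their exact result for convex budget functions and piecewise linear bids.

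**Categories and Subject Descriptors:** F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

## 1. INTRODUCTION

Cloud resources are elastic, so a provider can usually finish a job sooner for a higher price. A data flow that runs in consecutive stages, called *strides*, may therefore receive a whole curve of offers from each provider for each stride. Delays and costs add up over the strides. The user states what each total delay is worth, and the aim is to maximize the *satisfaction*, which is this amount minus the total cost.

Tsamoura, Gounaris and Tsichlas [9] studied this problem. Their result for the general case [9, Theorem 2], which we take as their main theorem, concerns an algorithm called CBNU. It draws a set $\Delta$ of samples from the bids at cost intervals of $\epsilon'$, and combines them with the approximation scheme of Papadimitriou and Yannakakis [7]. The theorem gives cost $(1+\epsilon)c^\star+N\epsilon'$ in time $O(\lambda_{max}N|\Delta|/(\epsilon\epsilon'))$, where $\lambda_{max}$ bounds the slopes of the bids. Most of the work in its proof is delegated to [7].

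Our observation is that no general approximation scheme is needed. Such schemes spend their effort on keeping tables short. Here the time may be proportional to $|\Delta|$, so we can afford one table entry for *every* budget on the sampling grid. It remains to fill each entry quickly. We divide the strides into two halves and try only $q$ fixed proportions for sharing the budget between them. If we overspend by a fraction $1/q$, one of these proportions gives both halves all they need.

For $0<\epsilon\le1$, this yields the guarantee of [9] in time $O(|\Delta|\log^2(2N)/\epsilon)$, excluding the sampling as in [9]. The bound is for CBNU with our recurrence as its combination step. We also shorten the proof of [9, Theorem 1], the exact result for convex budget functions and piecewise linear bids. Neither proof uses a result from [7] or [9].

Sec. 2 recalls the earlier arguments and Sec. 3 fixes the model. Sec. 4 treats convex user functions. Sec. 5, which is independent of Sec. 4, proves the main theorem. Sec. 6 compares it with the original, Sec. 7 credits related techniques, and Sec. 8 concludes.

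## 2. BACKGROUND

The stride model comes from the Mariposa system [8], where each bid is one point. For point bids, Papadimitriou and Yannakakis [7] showed that Mariposa's greedy rule is optimal for convex user functions, and that the general problem is NP-hard. They also gave a pseudo-polynomial dynamic program and an approximation scheme that scales the bids.

Both positive results are carried over to continuous bids in [9]. In the convex case, the proof decomposes the convex Pareto curve of the flow by strides, shows that the greedy rule traces that curve, and then shows that its vertices suffice. In the general case, one lemma bounds the sampling error and a second derives a unit of delay from $\lambda_{max}$. The accuracy and running time of the scheme in [7] are then invoked.

## 3. PROBLEM FORMULATION

There are $N$ strides and $M$ providers. Let $B_i$ be the union of the graphs of all bid functions for stride $i$. Its points $(d,c)$, with delay $d$ and cost $c$, are the *bids*. We assume that $B_i$ is a non-empty compact subset of $[0,\infty)^2$. This holds for continuous non-negative bid functions on closed bounded delay intervals.

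A *plan* for a set $I$ of strides chooses one bid for each $i\in I$. Its delay and cost are the sums over these bids. We write $s+s'$ for the union of plans for disjoint sets. A *solution* is a plan for all the strides.

The user function $u$ is real-valued and non-increasing on an interval containing all solution delays. The objective is to maximize

$$u(d)-c \tag{1}$$

over all solutions $(d,c)$. As in [9], $s^\star=(d^\star,c^\star)$ denotes an optimal solution. Arithmetic operations, floors, comparisons and evaluations of $u$ take unit time.

**Table 1: Notation**

| Symbol | Description |
|---|---|
| $B_i$, $C_i$ | Bids of stride $i$, and their largest cost |
| $CP_i$, $\mathcal V_i$ | Convex Pareto curve of stride $i$, and its vertices |
| $\epsilon$, $\epsilon'$ | Relative error and sampling step |
| $p_i(k)$, $\Delta$ | Sample $k$ of stride $i$, and the list of all samples |
| $T_I(k)$ | Plan stored for the strides $I$ and the budget index $k$ |
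| $q$ | Number of candidates tried for each table entry |
| $\mathcal S$ | Solutions computed by an algorithm |

## 4. CONVEX USER FUNCTIONS

In this section the bid functions are piecewise linear. The convex Pareto curve $CP_i$ is the lower-left boundary of the convex hull of $B_i$. Its vertices $\mathcal V_i$ are segment endpoints, and hence bids. We order them by increasing delay. The *rate* of an edge is the cost it saves per unit of added delay. Rates are positive and decrease along $CP_i$.

The algorithm CBCU of [9] starts each stride at its first vertex. While some stride has a next edge, it advances along a next edge of largest rate. It returns the best member of the set $\mathcal S$ of visited solutions, of which there are at most $\sum_i|\mathcal V_i|$.

**THEOREM 1.** *If the bids are piecewise linear and the non-increasing function $u$ is convex, then CBCU returns an optimal solution.*

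PROOF. For every $\lambda\ge0$, some member of $\mathcal S$ minimizes $c+\lambda d$ over all solutions. Indeed, an edge lowers $c+\lambda d$ exactly when its rate exceeds $\lambda$. Since rates decrease along each curve, CBCU traverses all such edges before any other. At that moment each stride minimizes $c+\lambda d$ over $CP_i$, and hence over $B_i$.

Now let $(d_0,c_0)$ be any solution. If $d_0$ is the least possible delay, the first member of $\mathcal S$ is at least as good. Otherwise $u$ has a finite left derivative $-\lambda\le0$ at $d_0$, and convexity gives $u(d)\ge u(d_0)-\lambda(d-d_0)$ for all $d$. A minimizer $(d,c)\in\mathcal S$ of $c+\lambda d$ then satisfies

$$u(d)-c\;\ge\;u(d_0)+\lambda d_0-(c+\lambda d)\;\ge\;u(d_0)-c_0.\qquad\square$$

## 5. NON-CONVEX USER FUNCTIONS

We return to the general model of Sec. 3. We may assume that the cheapest bid of each stride costs $0$. Subtracting the cheapest costs lowers the cost of every solution by the same $b\ge0$, and $c'-b\le(1+\epsilon)(c-b)+N\epsilon'$ implies $c'\le(1+\epsilon)c+N\epsilon'$.

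**Sampling.** As in [9], we sample along the cost axis with step $\epsilon'$. Put $K_i=\lfloor C_i/\epsilon'\rfloor$. For $0\le k\le K_i$, let $p_i(k)$ be a fastest bid of stride $i$ among those of cost at most $(k+1)\epsilon'$. These samples form a list $\Delta$ of length $|\Delta|=\sum_i(K_i+1)$.

**Combining.** Fix an integer $q\ge1$. For a set $I$ of strides, put $K_I=\sum_{i\in I}K_i$. We store a plan $T_I(k)$ for each integer $0\le k\le K_I$, and read $T_I(k)$ as $T_I(K_I)$ when $k>K_I$.

For a single stride, let $T_{\{i\}}(k)=p_i(k)$. A larger set $I$ is divided into parts $L$ and $R$ whose sizes differ by at most one. Then $T_I(k)$ is a fastest plan among the $q$ candidates

$$T_L\!\left(\left\lfloor \frac{j}{q}\,k\right\rfloor\right)+T_R\!\left(\left\lfloor \frac{q+1-j}{q}\,k\right\rfloor\right),\qquad j=1,\dots,q. \tag{2}$$

Fig. 1 lists the whole algorithm.

> **Inputs:** the bids, $u$, $\epsilon$ and $\epsilon'$.
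>
> 1. Collect the samples $\Delta$.
> 2. Set $H=\lceil\log_2N\rceil$ and $q=1+\lfloor 2H/\epsilon\rfloor$.
> 3. Build the table $T=T_{\{1,\dots,N\}}$ recursively by (2). Let $\mathcal S$ be the set of its entries.
> 4. Return a member of $\mathcal S$ with the largest value of (1).

**Figure 1: CBNU with recurrence (2) as its combination step.**

For the analysis, the *weight* of a bid of cost $c$ is $\lfloor c/\epsilon'\rfloor$. The weight of a plan is the sum of the weights of its bids.

**LEMMA 1.** *Let $h,k\ge0$ be integers and let $|I|\le2^h$. Then*

*(a) $T_I(k)$ is at least as fast as every plan for $I$ of weight at most $k$;*

*(b) $T_I(k)$ costs at most $\big((1+1/q)^h\,k+|I|\big)\epsilon'$.*

PROOF. We use induction on $|I|$. No plan for $I$ weighs more than $K_I$, and the bound in (b) grows with $k$, so we may assume $k\le K_I$. For a single stride, both claims follow from the definition of $p_i(k)$, because a bid of weight at most $k$ costs less than $(k+1)\epsilon'$. Now let $|I|>1$, so that $h\ge1$ and $|L|,|R|\le2^{h-1}$.

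(a) Take a plan whose parts on $L$ and $R$ have weights $w_L$ and $w_R$, with $w_L+w_R\le k$. Choose $j\in\{1,\dots,q\}$ with

$$\frac{j-1}{q}\,k\;\le\; w_L\;\le\;\frac{j}{q}\,k.$$

Then $w_R\le k-w_L\le\frac{q+1-j}{q}\,k$. Being integers, $w_L$ and $w_R$ are at most the two respective arguments in (2). By induction, candidate $j$ is at least as fast as the given plan, and hence so is $T_I(k)$.

(b) The two arguments in (2) sum to at most $(1+1/q)k$. By induction, every candidate costs at most

$$\big((1+1/q)^{h-1}(1+1/q)\,k+|L|+|R|\big)\epsilon'.\qquad\square$$

The main theorem follows directly.

**THEOREM 2.** *Let $u$ be non-increasing, $0<\epsilon\le1$ and $\epsilon'>0$. Given $\Delta$, the algorithm of Fig. 1 runs in time*

$$O\big(|\Delta|\log^2(2N)/\epsilon\big).$$

*For every solution $(d,c)$, the set $\mathcal S$ contains a solution of delay at most $d$ and cost at most $(1+\epsilon)c+N\epsilon'$. In particular, it contains one of delay at most $d^\star$ and cost at most $(1+\epsilon)c^\star+N\epsilon'$, and the returned solution has satisfaction at least $u(d^\star)-(1+\epsilon)c^\star-N\epsilon'$.*

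PROOF. The choice of $q$ gives $(1+1/q)^H\le e^{\epsilon/2}\le1+\epsilon$. A solution $(d,c)$ has some weight $k\le c/\epsilon'$. By Lemma 1, the entry $T(k)$ has delay at most $d$ and cost at most $(1+\epsilon)c+N\epsilon'$. The bound on satisfaction follows by applying this to $s^\star$, since $u$ is non-increasing.

The sets $I$ at one depth of the recursion are disjoint, so their tables have at most $|\Delta|$ entries in total. Recurrence (2) is used at $H$ depths. An entry stores its delay, its cost and pointers to its two parts, so it is computed in $O(q)$ time. Selecting the answer and listing its bids takes $O(|\Delta|)$ time. The total is $O(|\Delta|(1+qH))$, as claimed. $\square$

This completes the proof of the main result. As in [9], the cost bound describes the approximate Pareto set $\mathcal S$, and step 4 may prefer a more expensive member whose satisfaction is at least as high. If the returned solution itself must obey the cost bound, a different final selection achieves this.

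**COROLLARY 1.** *Under the assumptions of Theorem 2, from at most $3|\Delta|$ samples and in the same asymptotic time, one can return a single solution with cost at most $(1+\epsilon)c^\star+N\epsilon'$ and satisfaction at least $u(d^\star)-(1+\epsilon)c^\star-N\epsilon'$.*

PROOF. Compute $\mathcal S$ with parameters $\epsilon/3$ and $\epsilon'/3$, and put $E(c)=(\epsilon c+N\epsilon')/3$. Let $\sigma$ be the largest satisfaction in $\mathcal S$, and $\sigma^\star$ that of $s^\star$. Return a cheapest $(d,c)\in\mathcal S$ that passes the test $u(d)-c+E(c)\ge\sigma$.

Theorem 2 gives $(d_1,c_1)\in\mathcal S$ with $d_1\le d^\star$ and $c_1\le c^\star+E(c^\star)$. Hence

$$\sigma\;\ge\;u(d_1)-c_1\;\ge\;\sigma^\star-E(c^\star).$$

Optimality of $s^\star$ forces $c_1\ge c^\star$ and $\sigma^\star\ge\sigma$, so $(d_1,c_1)$ passes the test. Therefore $c\le c^\star+E(c^\star)$, which proves the cost bound and gives $E(c)\le2E(c^\star)$. Finally, $u(d)-c\ge\sigma-E(c)\ge\sigma^\star-3E(c^\star)$. $\square$

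**Generic and stepwise functions.** The proof never uses the shape of $B_i$. It therefore covers continuous bids with unbounded or undefined derivatives, bids made of finitely many closed steps, and point bids.

## 6. EVALUATION

Our evaluation is analytical. We compare Theorem 2 with [9, Theorem 2].

**Accuracy.** The error bound is the same, at the same sampling step, and it holds against all solutions at once. Our sample count is $\sum_i C_i/\epsilon'$, up to one extra sample per stride. (The expression $\sum_i C_i\epsilon'$ in [9] is evidently a misprint for this.) The range $0<\epsilon\le1$ is the usual one for a relative error.

**Running time.** Since $\log^2(2N)=O(N)$, our time is $O(N|\Delta|/\epsilon)$. This is within the bound $O(\lambda_{max}N|\Delta|/(\epsilon\epsilon'))$ of [9] when the factor $\lambda_{max}/\epsilon'$ is read as $\max\{1,\lambda_{max}/\epsilon'\}$. Some such reading is necessary. Multiplying all delays by $t$, and rescaling $u$ accordingly, leaves the problem and $|\Delta|$ unchanged but divides $\lambda_{max}$ by $t$. The literal expression can thus be made arbitrarily close to zero.

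Both bounds count the work done after sampling. For piecewise linear non-increasing bids with $m$ segments in total, one scan of each bid function against the sampling positions produces $\Delta$ in $O(m+M|\Delta|)$ time.

**Ingredients.** The original proof needs a sampling lemma, a slope bound, a delay unit, and the scaling scheme of [7] together with its analysis. Lemma 1 replaces all of these. Its base case accounts for the additive error, and its inductive step accounts for the relative error. Delays are only added and compared, which is why no delay unit is needed.

## 7. RELATED WORK

The problem, the sampling along the cost axis and both guarantees are due to [9], building on [7, 8]. The stride-by-stride minimization of $c+\lambda d$ in Sec. 4 also appears in [9]. The supporting-line step is the standard way to linearize a convex objective. Rounding values to a uniform grid before dynamic programming goes back at least to Ibarra and Kim [5].

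Combining trade-off tables along a balanced tree is also known. The closest work in spirit is that of Orda and Sprintson [6], who divide a quality-of-service requirement among network links by divide and conquer. Chan [3] merges approximate step functions in this way for knapsack. Henzinger et al. [4] develop this into a framework for monotone dynamic programs. Bringmann, Fischer and Nakos [2] adapt Chan's method to minimum-cost multiple-choice knapsack, which is the point-bid problem with a fixed deadline. Allowing a table to overshoot its budget, as in Lemma 1, is related to the weak approximation of sequences used by Bringmann and Cassis [1].

We do not claim the tree, the overshoot, or the principle of examining few budget divisions as new. Our contribution is that the single recurrence (2) suffices for the theorem of [9]. The schemes in [2, 3, 4] convolve compressed functions, round the results, and bound the number of pieces that survive. Our tables are plain arrays that are never compressed, so these steps and their analysis disappear. In exchange, our time is pseudo-polynomial, as is the bound in [9], whereas those schemes are polynomial.

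## 8. CONCLUSIONS

For a non-increasing user function and $0<\epsilon\le1$, the guarantee $(1+\epsilon)c^\star+N\epsilon'$ follows from one elementary fact: every division of a budget between two parts is covered by one of $q$ fixed divisions of a budget larger by the factor $1+1/q$. Applying this along a balanced tree gives a self-contained proof. It also removes the slopes from the time needed to combine the samples, and replaces the factor $N$ in that time by $\log^2(2N)$. Like [9], the argument relies on delays and costs being additive, and it does not cover transfer charges between providers.
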